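# A short proof of the oracle inequality for aggregation in bipartite ranking

Claude

*Autonomous unpublished manuscript*

**Abstract:** Robbiano (2013) showed that, under a low noise assumption with parameter $\alpha$, the exponentially weighted aggregate of $M$ decision rules satisfies an oracle inequality for the hinge ranking risk with remainder $(\log M/n)^{(\alpha+1)/(\alpha+2)}$. We give a short, self-contained proof. It shows directly that the mean weight of a rule decreases exponentially with its excess risk, and the theorem then follows from Jensen's inequality. The argument needs no comparison with the empirical risk minimizer, no entropy and no tail bound. It also gives an explicit constant, whose dependence on the constant of the noise assumption has the best possible exponent.

**AMS 2000 subject classifications:** Primary 62F07; secondary 62G08.

**Keywords and phrases:** Ranking, exponential weights, oracle inequality, low noise.

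## 1. Introduction

An aggregation procedure combines finitely many predictors so as to perform almost as well as the best of them. In classification, the low noise assumption of [13] makes the cost of aggregation smaller than $n^{-1/2}$, and Lecué [9] proved that exponential weights achieve the optimal cost without knowing the noise parameter. In bipartite ranking, the loss involves two observations and the empirical risk is a $U$-statistic (see [2]). Robbiano [11, Theorem 8] carried Lecué's oracle inequality over to this setting, under the noise assumption of [3]. This is the main result of [11], and the adaptive rates of that paper are deduced from it.

The proofs in [9] and [11] follow the same plan. A Kullback–Leibler computation shows that the aggregate nearly minimizes the empirical risk. The noise assumption is turned into a variance bound involving a fractional power of the excess risk. Bernstein's inequality and a union bound then control the maximum of a shifted empirical process. Finally, the exponent is bounded uniformly over the rules, the tail is integrated and a truncation level is optimized.

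PAC-Bayesian bounds for ranking are given in [10] and [5]. They combine a Bernstein-type inequality with the variational formula for the entropy. Their fast rates require a temperature tuned to the noise assumption, so they do not cover the weights of [11]. The recent analysis of exponential weights in [7] concerns strongly convex losses, whereas the loss here is linear.

We bound the weights one at a time. A weight is at most $1$, and at most its ratio to the weight of the best rule. It is therefore at most any power of this ratio with exponent in $[0,1]$. This lets us choose the temperature in the proof while leaving the procedure unchanged. The expectation of that power is bounded by a computation on a single pair of observations, and Jensen's inequality concludes.

The devices we use are classical. The bound $\min(1,x)\le x^\rho$ is familiar from coding theory [4], and fractional powers of likelihood ratios play a similar role in [1]. The average over permutations is due to Hoeffding [6, Section 5] and was used for ranking in [2]. It is also what makes Bernstein's inequality applicable to the $U$-statistics of [11]. Splitting according to the size of the margin goes back to [13] at least. Exponential moments of loss differences, bounded by the expansion that underlies Bernstein's inequality, give fast rates for empirical risk minimization in [14]. Related moment conditions are used for Gibbs posteriors with a small learning rate in [12]. Individual exponential weights are bounded, on an event of high probability and for a fixed distribution, in [8, Proposition 2]. Our contribution is to combine these devices into a direct proof of the theorem of [11].

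Section 2 fixes the notation and the noise assumption. Section 3 states the bound on the weights and the oracle inequalities. Section 4 shows that the dependence on the noise constant cannot be avoided. The proofs are collected in the appendix and use no result from the works cited above.

## 2. Theoretical background

### 2.1. Probabilistic setup

Let $(X,Y)$ and $(X',Y')$ be independent, with the same distribution on $\mathcal X\times\{-1,+1\}$, and let $\eta(x)=\mathbb P\{Y=1\mid X=x\}$. We set
$$Z=\frac{Y-Y'}{2},\qquad D=\mathbb E[Z\mid X,X']=\eta(X)-\eta(X').$$
The sample consists of $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$, and $Z_{ij}=(Y_i-Y_j)/2$.

### 2.2. Bipartite ranking

A *decision rule* is a measurable function $f:\mathcal X^2\to[-1,1]$. A positive value means that the first argument is ranked higher. Both orientations occur in [11], and we keep the one used in its definition of the hinge risk. We abbreviate $f(X,X')$ to $f$.

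**Hinge ranking risk.** Since $|Zf|\le1$, the hinge ranking risk is affine in $f$:
$$A(f)=\mathbb E\max(0,1-Zf)=1-\mathbb E[Df].$$
Its minimum is $A^*=1-\mathbb E|D|$, attained at $2\,\mathbb I\{D\ge0\}-1$. The excess risk is therefore
$$\Delta(f)=A(f)-A^*=\mathbb E\big[\,|D|-Df\,\big]\in[0,2].\tag{2.1}$$

**Ranking risk.** A *ranking rule* is a decision rule $r$ with values in $\{-1,+1\}$. Its ranking risk is $L(r)=\mathbb P\{Zr<0\}$, and $L^*$ denotes the minimum of $L$. A decision rule $f$ induces the ranking rule $r_f=2\,\mathbb I\{f\ge0\}-1$.

### 2.3. The low noise assumption

**Assumption NA($\alpha$).** There is a constant $c<\infty$ such that
$$\mathbb P\{|\eta(X)-\eta(x)|\le t\}\le c\,t^\alpha\qquad\text{for all }(t,x)\in[0,1]\times\mathcal X .$$

Taking $t=1$ shows that $c\ge1$. Apart from this, the assumption enters only through the following inequality.

**Lemma 1.** *Under NA($\alpha$), for all decision rules $f,g$ and all $t\in(0,1]$,*
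$$t\,\mathbb E|f-g|\le\Delta(f)+\Delta(g)+2c\,t^{1+\alpha}.$$

## 3. Oracle inequalities for the aggregate

### 3.1. Aggregation with exponential weights

Fix decision rules $f_1,\dots,f_M$. For $n\ge2$, the empirical hinge ranking risk is
$$A_n(f)=1-\frac1{n(n-1)}\sum_{i\ne j}Z_{ij}f(X_i,X_j).$$
The aggregate of [11, (3.1)–(3.2)] is
$$\tilde f_n=\sum_{m=1}^Mw_mf_m,\qquad w_m=\frac{\exp(-n(n-1)A_n(f_m))}{\sum_{l=1}^M\exp(-n(n-1)A_n(f_l))}.\tag{3.1}$$
For $n=1$ there are no pairs and the weights are uniform.

We write $\Delta_m=\Delta(f_m)$ and number the rules so that $\Delta_1=\min_m\Delta_m$. The next proposition says that a rule whose excess risk is above a level $B$ receives an exponentially small weight on average.

**Proposition 2** (Mean weights). *Assume NA($\alpha$). Let $n\ge2$, $a>0$ and $t\in(0,1]$, and set*
$$s=\frac{\lfloor n/2\rfloor\,a\,t}{(2+a)^2},\qquad B=(1+a)\Delta_1+a\,c\,t^{1+\alpha}.$$
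*Then, for every $m$,*
$$\mathbb E\,w_m\le e^{-s(\Delta_m-B)}.$$

### 3.2. The oracle inequality

Summing over $m$ yields Theorem 8 of [11], with an explicit constant.

**Theorem 3** (Oracle inequality). *Let $\alpha\in(0,1]$ and assume NA($\alpha$). Let $\mathcal C$ be the convex hull of the decision rules $f_1,\dots,f_M$. For all $M\ge3$, $n\ge1$ and $a>0$, the aggregate (3.1) satisfies*
$$\mathbb E\big[A(\tilde f_n)-A^*\big]\le(1+a)\min_{f\in\mathcal C}\big(A(f)-A^*\big)+C\left(\frac{\log M}{n}\right)^{\frac{\alpha+1}{\alpha+2}},\tag{3.2}$$
*where $C=(4a+12+12/a)\,c^{1/(\alpha+2)}$.*

Since $c^{1/(\alpha+2)}\le\sqrt c$, the constant can be taken independent of $\alpha$. In [11], the noise constant $c$ is left implicit and $C$ is said to depend on $a$ alone. Section 4 shows that this must be read with $c$ fixed.

**Corollary 4** (Ranking risk). *If, in addition, $f_1,\dots,f_M$ are ranking rules, then with the same constant $C$,*
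$$\mathbb E\big[L(r_{\tilde f_n})-L^*\big]\le2(1+a)\min_{1\le m\le M}\big(L(f_m)-L^*\big)+C\left(\frac{\log M}{n}\right)^{\frac{\alpha+1}{\alpha+2}}.$$

*Proof.* For a ranking rule $r$, we have $A(r)=\mathbb P\{Z=0\}+2L(r)$, hence $\Delta(r)=2(L(r)-L^*)$. For a decision rule $f$, we have $|D|-Dr_f\le2(|D|-Df)$, because the left side vanishes unless $Dr_f<0$, and in that case $Df\le0$. Thus $L(r_f)-L^*\le\Delta(f)$, and Theorem 3 applies. □

Corollary 9 of [11] is printed with a minimum over $\mathcal C$, which we do not claim. The form above is the one used in the proofs of Theorems 11, 12 and 15 of [11].

## 4. A lower bound for the constant

**Proposition 5.** *Let $\alpha\in(0,1]$ and $n\ge1$. There exist a distribution satisfying NA($\alpha$) with $c=(4n)^{\alpha/2}$, and three decision rules with $\Delta_1=0$, such that*
$$\mathbb E\big[A(\tilde f_n)-A^*\big]\ge\frac1{9\sqrt n}.$$

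For this value of $c$,
$$c^{\frac1{\alpha+2}}\,n^{-\frac{\alpha+1}{\alpha+2}}=2^{\frac{\alpha}{\alpha+2}}\,n^{-1/2}.$$
Hence the factor $c^{1/(\alpha+2)}$ in Theorem 3 can be neither removed nor replaced by a smaller power of $c$. This proposition plays no part in the proof of the theorem.

## 5. Conclusion

The oracle inequality of [11] follows from an exponential bound on the mean weight of each rule, and that bound reduces to a second order expansion on one pair of observations. The remarks in the appendix show that the same proof gives a bound in probability, and that it covers every inverse temperature from $n/4$ up to empirical risk minimization. We have not addressed the minimax optimality of the remainder for fixed $c$, a question raised in [11].

## Appendix A: Proofs

### Proof of Lemma 1

Distinguishing the cases $|D|>t$ and $|D|\le t$ gives
$$t|f-g|\le|Df-Dg|+2t\,\mathbb I\{|D|\le t\}.$$
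The numbers $|D|-Df$ and $|D|-Dg$ are nonnegative, so their distance $|Df-Dg|$ is at most their sum. Take expectations and use (2.1). Conditioning on $X'$, NA($\alpha$) gives $\mathbb P\{|D|\le t\}\le ct^\alpha$. □

### Proof of Proposition 2

Fix $m$. Let $k=\lfloor n/2\rfloor$ and $\lambda=\frac{at}{2(2+a)}\le\frac12$, and set
$$h_{ij}=\lambda Z_{ij}\,(f_m-f_1)(X_i,X_j),\qquad U=\frac1{n(n-1)}\sum_{i\ne j}h_{ij}.$$
Since $0\le k\le n(n-1)/\lambda$, we have, for either sign of $U$,
$$w_m\le\min\Big(1,\frac{w_m}{w_1}\Big)=\min\big(1,e^{n(n-1)U/\lambda}\big)\le e^{kU}.\tag{A.1}$$

By symmetry, $kU$ is the average of $h_{\pi(1)\pi(2)}+\dots+h_{\pi(2k-1)\pi(2k)}$ over all permutations $\pi$ of $\{1,\dots,n\}$. Each such sum consists of $k$ independent copies of $h_{12}$. By convexity of the exponential,
$$\mathbb E\,w_m\le\mathbb E\,e^{kU}\le\big(\mathbb E\,e^{h_{12}}\big)^k.\tag{A.2}$$

Now $|h_{12}|\le1$, $\mathbb E\,h_{12}=\lambda(\Delta_1-\Delta_m)$ and $\mathbb E\,h_{12}^2\le2\lambda^2\,\mathbb E|f_m-f_1|$. The inequality $e^u\le1+u+u^2$ for $|u|\le1$ and Lemma 1 give
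$$\begin{aligned}
\mathbb E\,e^{h_{12}}&\le1+\lambda(\Delta_1-\Delta_m)+\frac{\lambda a}{2+a}\big(\Delta_m+\Delta_1+2ct^{1+\alpha}\big)\\
&=1-\frac{2\lambda}{2+a}(\Delta_m-B)\;\le\;\exp\Big(-\frac sk(\Delta_m-B)\Big),
\end{aligned}$$
because $2\lambda/(2+a)=s/k$. Inserting this in (A.2) completes the proof. □

### Proof of Theorem 3

Since $\Delta$ is affine, $\min_{\mathcal C}\Delta=\Delta_1$ and $\Delta(\tilde f_n)=\sum_mw_m\Delta_m$. If $n\le\log M$, then (3.2) holds because $\Delta\le2\le C$. Otherwise $n>\log3>1$, and we apply Proposition 2 with
$$t=\Big(\frac{\log M}{cn}\Big)^{\frac1{\alpha+2}}\in(0,1).$$
By convexity,
$$\mathbb E\,e^{s(\Delta(\tilde f_n)-B)}\le\sum_{m=1}^M\mathbb E[w_m]\,e^{s(\Delta_m-B)}\le M.\tag{A.3}$$
Jensen's inequality gives $\mathbb E\,\Delta(\tilde f_n)\le B+(\log M)/s$. As $\log M=cn\,t^{2+\alpha}$ and $\lfloor n/2\rfloor\ge n/3$,
$$\mathbb E\,\Delta(\tilde f_n)\le(1+a)\Delta_1+\Big(a+\frac{3(2+a)^2}{a}\Big)c\,t^{1+\alpha},$$
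which is (3.2). □

**Remark 1** (Deviations). Let $\delta\in(0,1)$. Run the last proof with $\log(M/\delta)$ in place of $\log M$, and apply Markov's inequality to (A.3). With probability at least $1-\delta$, the excess risk $A(\tilde f_n)-A^*$ is then at most the right side of (3.2) with $\log(M/\delta)$ in place of $\log M$.

**Remark 2** (Other temperatures). The form of the weights is used only in (A.1), which reads $w_m\le\exp\{k\lambda(A_n(f_1)-A_n(f_m))\}$ with $k\lambda\le n/4$. This holds for weights proportional to $\exp(-TA_n(f_m))$ whenever $T\ge n/4$, and for a unit mass on an empirical risk minimizer. Theorem 3 therefore holds for all these procedures. They include the choice $T=n$, which appears in the proof of [11, Proposition 7].

### Proof of Proposition 5

Let $X$ be uniform on $[0,1]$ and $\eta(x)=\frac12+\theta(x-\frac12)$, with $\theta=n^{-1/2}$. Then
$$\mathbb P\{|\eta(X)-\eta(x)|\le t\}\le\min(1,2t/\theta)\le(4n)^{\alpha/2}t^\alpha.$$
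Take $f_1(x,x')=\operatorname{sign}(x-x')$, $f_2=-f_1$ and $f_3=0$. We have $\Delta_1=0$ and $\tilde f_n=vf_1$, where $v=w_1-w_2\in[-1,1]$. Since $\mathbb E|X-X'|=1/3$, formula (2.1) gives $\Delta(\tilde f_n)=\theta(1-v)/3$.

Let $\mathbb E_0$ denote expectation when $\theta$ is replaced by $0$. Reversing all the labels preserves that distribution and changes $v$ into $-v$, so $\mathbb E_0v=0$. The likelihood ratio $\Lambda=\prod_i(1+\theta Y_i(2X_i-1))$ satisfies $\mathbb E_0\Lambda=1$ and $\mathbb E_0\Lambda^2=(1+\theta^2/3)^n\le e^{1/3}$. By the Cauchy–Schwarz inequality,
$$\mathbb E\,v=\mathbb E_0[v(\Lambda-1)]\le\sqrt{e^{1/3}-1}<\tfrac23 .$$
Hence $\mathbb E\,\Delta(\tilde f_n)\ge\theta/9$. □
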